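# Pay for Hits: Differentially Private Sorting with Unlimited Search via Anonymous Transport

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Private sorting perturbs $n$ scores once and orders the results. It is the step by which DC-DPSGD separates tail samples from body samples. When one record can move every score by $\Delta$, existing guarantees charge for depth: reaching position $k$ takes noise growing like $\sqrt k$. We ask whether the part of the order that is searched but not returned has to be paid for. We show that it does not, apart from one additive logarithm. A reader may ask any number of adaptive questions of the form "is sample $i$ in position $k$?" until $m$ of them are answered yes. With $\ell=\log(1/\delta)$, Laplace noise of scale $O(\Delta\sqrt{(m+\ell)\ell}/\varepsilon)$ makes the transcript $(\varepsilon,\delta)$-differentially private. This bound is independent of the list length, the depth searched and the number of re-sortings. In the usual range of parameters, no ranking mechanism has better pairwise accuracy by more than a constant factor. We also determine the order of the noise required by Gaussian sorting, and prove that returning a count can cost as much as returning the samples counted.

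## 1 Introduction

Many private algorithms begin by ordering candidates according to noisy scores. In DC-DPSGD, Sha et al. [16] add Gaussian noise to one trace per sample, sort the traces, and treat the first $pn$ samples as the tail. Their privacy argument allows all scores to move between neighboring datasets, and considers reporting the sample in an arbitrary position of the order.

A number of works [7, 9, 14, 15, 18] analyze the top of a noisy order. The maximum can be reported at a cost independent of $n$ [9], and the first $k$ candidates at a cost of roughly $\sqrt k$ [7, 15].

However, a sorted list is often searched. One may ask which members of a class fell into the tail, or for the first member of that class after the cut. Such a search may pass over a constant fraction of the list and return only a few samples. The guarantees above cover it by releasing the entire prefix, which takes noise growing like $\sqrt{pn}$. This leads to our question: *must private sorting pay for everything that a search examines, or only for what it finds?*

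Answering it faces two challenges. First, all answers come from one draw of the noise, so composition theorems do not apply. The position of a single sample already depends on all $n$ scores. Second, negative answers are informative, and enough of them determine the whole order.

We address the first challenge by transporting the noisy values with their labels removed. This turns a change of scores into a bounded reweighting of a random matching between labels and values. We address the second by showing that this matching can be kept dense at a cost proportional to the number of samples found. Our contributions are as follows.

- We prove that private sorting supports unlimited adaptive search, with a charge only for positive answers (Theorem 4.3). For a search of the tail returning $m$ samples, the factor $\sqrt{pn}$ becomes $\sqrt{m+\log(1/\delta)}$ under Laplace noise.
- We prove matching lower bounds, both for Gaussian sorting and for arbitrary ranking mechanisms. We also show that no mechanism can give the same discount to counting (Theorem 4.4).
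- We extend the guarantee to any number of adaptive re-sortings. We also show that nearby scores admit a coupling in which most samples keep exactly the same position (Section 5).

## 2 Preliminaries

### 2.1 Private Sorting

Given scores $\lambda\in\mathbb R^n$, private sorting draws $X_i=\lambda_i+\sigma Z_i$ with i.i.d. noise $Z_i$. It stores the permutation matrix $\Pi$, where $\Pi_{ik}=1$ if $X_i$ is the $k$-th largest value. The values $X_i$ stay hidden.

*Definition 2.1 (**Differential Privacy**).* A randomized function $\mathcal A$ of the scores is $(\varepsilon,\delta)$-private if, for every event $E$ and all $\|\lambda-\lambda'\|_\infty\le\Delta$,
$$\mathbb P(\mathcal A(\lambda)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\lambda')\in E)+\delta .$$

This is the standard model for private selection, and it includes the model used in Appendix H.2 of [16]. If only one score can change, as happens for the traces of [16] when the model and subspace are fixed, the whole order is private by post-processing. The difficulty studied here arises when a record influences many scores.

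Throughout, $c$ and $C$ are positive universal constants that may change between occurrences, and
$$\ell=\log(1/\delta),\qquad M=\min\{n,\ m+\lceil\ell\rceil\}.$$

### 2.2 Readers and Accuracy

*Definition 2.2 (**Reader**).* An *$m$-hit reader* adaptively reads distinct entries of $\Pi$. An entry equal to 1 is a *hit*, and the reader stops no later than its $m$-th hit. A ranking mechanism is *private against $m$ hits* if the transcript $\mathcal T$ of every such reader is $(\varepsilon,\delta)$-private.

Finding the occupant of a position, or the position of a sample, takes one hit. So does finding the first member of an arbitrary set $A$ after position $k$. Listing the members of $A$ whose positions lie in a set $B$ takes one hit per sample listed, however large $A$ and $B$ are.

*Definition 2.3 (**Accuracy**).* A ranking mechanism is *$\alpha$-accurate* if, whenever $\lambda_i>\lambda_j$, it places $j$ before $i$ with probability at most $\alpha/(\lambda_i-\lambda_j)$.

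By Markov's inequality, sorting with standard Laplace or Gaussian $Z_i$ is $\sigma$-accurate.

### 2.3 Assumptions

The noise has density $f=e^{-V}$ and satisfies one of the following.

**Assumption 2.1 (Log-Lipschitz Noise).** *The function $V$ is 1-Lipschitz.*

**Assumption 2.2 (Gaussian Noise).** *The density $f$ is standard normal.*

Assumption 2.1 covers Laplace and logistic noise, and the sub-Weibull densities proportional to $\exp(-(1+|x|)^{1/\theta})$ with $\theta\ge1$. Assumption 2.2 is the choice made in [16].

## 3 Motivation and Rationale

### 3.1 Revisiting Guarantees for Noisy Selection

The usual proof for Report Noisy Max raises the winner's noise until it wins on the neighboring dataset too. This works because winning is a monotone event. Occupying an interior position is not monotone, since the sample must land between two other values, in a gap that may have length of order $\sigma/n$. The argument in [16] treats the two sides of this gap separately, which does not control the probability of their intersection. A search adds many further constraints, one for each negative answer.

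### 3.2 Motivation: What Negative Answers Reveal

**Negative answers cannot be entirely free.** Fix a permutation, and read all entries that would be zero if $\Pi$ were that permutation. This one-hit reader tests the entire order. Hence pure privacy against one hit is equivalent to pure privacy of the full ranking.

**Informative runs of negative answers are unlikely.** A reader who passes over many plausible entries will probably encounter a hit. Outside an event of probability $\delta$, the entries passed over should therefore carry about as much information as $m+\ell$ hits. The sparse vector technique and target charging [5, 8, 13] use this principle for tests with fresh noise. We establish it for the dependent entries of a single noisy order.

## 4 Hit-Based Accounting for Private Sorting

### 4.1 Idea: Move the Values Without Their Labels

Rescale so that $\sigma=1$, and move the scores along $\lambda+th$ with $h\in[-1,1]^n$. Write $f_i(x)=f(x-\lambda_i)$ and $s_i(x)=V'(x-\lambda_i)$. The derivative of the log-likelihood is
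$$S=\sum_i h_i s_i(X_i),$$
and privacy is governed by $\mathbb E[S\mid\mathcal T]$.

If every value moves at its own speed $h_i$, neighbors overtake each other constantly. We instead move each value at the average speed of the labels that could belong to it. Nearby values have nearly interchangeable labels, so they receive nearly equal speeds and never cross. This motion is invisible in $\Pi$, and only the remainder needs to be paid for.

### 4.2 Anonymous Transport

Fix $R\ge1$. Define the tent functions $\omega_0(x)=2R\operatorname{dist}(x,R^{-1}\mathbb Z)$ and $\omega_1=1-\omega_0$. Then
$$S=S_{\omega_0}+S_{\omega_1},\qquad S_\omega=\sum_i h_i\,(\omega s_i-\omega')(X_i). \tag{1}$$

Let $\omega$ be either tent. Its zeros divide the line into *cells* of length $1/R$. Sample $i$ is *regular* if $|s_i|\le R$ almost everywhere on the cell containing $X_i$, and *extreme* otherwise. Under Assumption 2.1 every sample is regular.

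Let $y_1<y_2<\cdots$ be the regular values, and let $\rho(k)$ be the sample with value $y_k$. Let $\mathcal G$ record the cell of every sample, the vector $y$, and the value of every extreme sample. Given $\mathcal G$, the matching $\rho$ determines $\Pi$. Its conditional law is proportional to
$$W(y,\rho)=\prod_k f_{\rho(k)}(y_k)$$
on the matchings that respect the cells. Thus different cells carry independent matchings. After dividing each $f_i$ by its infimum on its cell, all weights lie in $[1,e]$.

**Theorem 4.1 (Anonymous Transport).** *We have*
$$\mathbb E[S_\omega\mid\Pi]=\mathbb E\big[L-\mathbb E[L\mid\mathcal G]+U\ \big|\ \Pi\big]. \tag{2}$$
*Here $L=\sum_k b_{\rho(k)k}$ has $\mathcal G$-measurable coefficients with $|b_{ik}|\le6R$, and $U=\sum_{i\text{ extreme}}U_i$. Given the cells and $y$, the $U_i$ are independent and centered, and $|U_i|\le2|s_i(X_i)|+6R$.*

*Proof Sketch.* We subtract from $S_\omega$ the contribution of the motion described in Section 4.1, multiplied by $\omega$. That motion preserves both the cells and the order, so its contribution has mean zero given $\Pi$. The full proof is in Appendix C. □

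### 4.3 Searching a Random Matching

A *matching law* with weights $a_{ik}\ge0$ gives each perfect matching $\rho$ a probability proportional to $\prod_k a_{\rho(k)k}$.

**Theorem 4.2 (Concentration under Search).** *Let $\rho$ consist of independent matchings on disjoint cells, with all weights inside each cell in $[1,e]$. Let $L=\sum_k b_{\rho(k)k}$ with $|b_{ik}|\le1$. For every deterministic $M$-hit reader of the entries $\mathbf 1\{\rho(k)=i\}$, and every $|\gamma|\le c$,*
$$\mathbb E\exp\big(\gamma(\mathbb E[L\mid\mathcal T]-\mathbb EL)\big)\le\exp(CM\gamma^2).$$

*Proof Sketch.* Negative answers delete edges. While the remaining graph is dense, a query in a cell of size $r$ contributes variance $O(1/r)$ and hits with probability $\Omega(1/r)$. We maintain density by revealing the partners of heavily queried vertices, and charge these disclosures to the queries. The full proof is in Appendix D. □

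### 4.4 Privacy Analysis

**Theorem 4.3 (Privacy Guarantee).** *Let $m\ge1$, $0<\delta\le1/e$ and $0<\varepsilon\le\ell$. Private sorting is private against $m$ hits in each of the following cases.*

(i) ***Log-Lipschitz noise:*** $\ \sigma\ge C\Delta\sqrt{M\ell}/\varepsilon$.

(ii) ***Gaussian noise:*** $\ \sigma\ge C\Delta\sqrt{M\ell\log(en/M)}/\varepsilon$.

*Proof Sketch.* We take $R=1$ in case (i). In case (ii), we take $R$ large enough that the extreme samples contribute no more than the hits. Theorems 4.1 and 4.2 then bound the exponential moments of $\mathbb E[S\mid\mathcal T]$, and we integrate between the neighboring inputs. The full proof is in Appendix E. □

For example, let $\delta=n^{-1.1}$ and let the tail proportion $p$ be constant. Searches of the tail returning $O(\log n)$ samples in total need Laplace scale $O(\Delta\log n/\varepsilon)$. The guarantee in [15] covers them at a scale of order $\Delta\sqrt{n\log n}/\varepsilon$.

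### 4.5 Tightness of the Guarantees

**Theorem 4.4 (Lower Bounds).** *Let $n$ exceed a universal constant. Suppose that $e^{-n}\le\delta\le1/n$, $\delta^{1/4}\le\varepsilon\le1$ and $1\le m\le n$.*

(i) ***Every mechanism.*** *An $\alpha$-accurate ranking mechanism that is private against $m$ hits has $\alpha\ge c\Delta\sqrt{M\ell}/\varepsilon$.*

(ii) ***Gaussian sorting.*** *Privacy against $m$ hits requires $\sigma\ge c\Delta\sqrt{M\ell\log(en/M)}/\varepsilon$.*

(iii) ***A single count.*** *Let $64\ell\le k\le n/2$. Suppose that, for every set of entries contained in $k$ columns, releasing just their sum is $(\varepsilon,\delta)$-private. Then an $\alpha$-accurate mechanism has $\alpha\ge c\Delta\sqrt{k\ell}/\varepsilon$.*

*Proof Sketch.* We place many two-way contests far apart in the order. One hit suffices to test any proposed list of winners, which permits a packing argument. A count of correctly predicted winners permits a fingerprinting argument. The full proof is in Appendix F. □

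In this range the optimal accuracy is $\Theta(\Delta\sqrt{M\ell}/\varepsilon)$, and Laplace sorting attains it. Gaussian sorting needs a larger scale by a factor of order $\sqrt{\log(en/M)}$. This comparison concerns pairwise accuracy and does not apply to the largest inversion in the list. Part (iii), with $k=\lfloor n/2\rfloor$, shows that supporting one arbitrary count is as expensive as publishing the entire order.

## 5 Applications

**Repeated identification.** DC-DPSGD may sort again at every trigger. Composition would multiply the noise by roughly $\sqrt T$ for $T$ sortings. With log-Lipschitz noise, one budget of hits serves all of them.

**Corollary 5.1 (Unlimited Re-sorting).** *Under Assumption 2.1, let $\delta\le1/e$, $\varepsilon\le\ell$ and $\sigma\ge C\Delta\sqrt{(m+\ell)\ell}/\varepsilon$. An analyst requests up to $T$ sortings, each with fresh noise and an adaptively chosen score function of sensitivity $\Delta$ in every coordinate. The analyst reads entries of these sortings in any order and stops by the $m$-th hit overall. The transcript is $(\varepsilon,\delta)$-differentially private, for every $T$.*

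**Stability of positions.** If the scores drift and the same noise is reused, a typical sample can move by a number of positions proportional to $n$. A different coupling leaves most samples in place.

**Corollary 5.2 (Stable Positions).** *Under Assumption 2.1, the noisy orders for any $\lambda$ and $\lambda'$ can be coupled so that the expected fraction of samples changing position is at most $C\|\lambda-\lambda'\|_\infty/\sigma$.*

Both corollaries are proved in Appendix G.

## 6 Related Work

**Noisy selection.** The closest works release a prefix of the order. Qiao, Su and Zhang [15] release the unordered top $k$ with Laplace scale $8\Delta\sqrt{k\log(n/\delta)}/\varepsilon$, for $\varepsilon\le0.2$ and $\delta\le0.05$. Durfee and Rogers [7] release the ordered top $k$ with Gumbel noise. They also charge a sequence of freshly randomized top-$k$ queries by the number of items returned. Gaussian selection is studied in [14, 18]. Our reader can search one stored order at any depth, under changing filters, and learns exact positions. For a prefix of length $k\ll\ell$, the pure privacy bound in [15] remains better than ours.

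**Charging for rare answers.** The principle of paying only for positive answers comes from the sparse vector technique [8], and was developed further in [5, 13]. Target charging [5] requires each test to be private given the past. Individual entries of $\Pi$ come with no such guarantee, and our proof does not use one.

**Stability and proof techniques.** Devic et al. [6] study additive stability of rank marginals, whereas Corollary 5.2 couples entire orders. Averaging velocities conditionally is a standard operation in optimal transport [1]. Our matching lemma combines short augmenting paths, as used for dense permanents [12], with recursive coupling [4, 10]. The lower bounds adapt packing [11], fingerprinting [2], and the use of group privacy in [17].

## 7 Conclusion

We have shown that the privacy cost of searching a noisy order is determined by the number of samples found, plus $\log(1/\delta)$. The resulting noise scales are tight for both Laplace and Gaussian sorting, and Laplace sorting has optimal pairwise accuracy among all ranking mechanisms. The constants in our proofs are large. Using the guarantee for numerical calibration would require sharpening them.

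# APPENDIX

## A Summary of Theoretical Results

Table 1: Sufficient noise scales for small $\varepsilon$, in units of $\Delta/\varepsilon$ and up to constants.

| Method | What may be read | Noise scale |
|---|---|---|
| Gaussian mechanism [9] | The entire order | $\sqrt{n\ell}$ |
| Oneshot Laplace [15] | The unordered top $k$ | $\sqrt{k\log(n/\delta)}$ |
| Oneshot Gumbel [7] | The ordered top $k$ | $\sqrt{k\ell}$ |
| Theorem 4.3, log-Lipschitz | Any entries, until $m$ hits | $\sqrt{M\ell}$ |
| Theorem 4.3, Gaussian | Any entries, until $m$ hits | $\sqrt{M\ell\log(en/M)}$ |

## B Dense Matchings

A *line* is a row or a column. An $r\times r$ weight matrix is *dense* if its entries lie in $\{0\}\cup[1,\Lambda]$, where $\Lambda=e^3$, and each line has at most $r/10$ zeros. The distance between two matchings is the number of columns on which they differ.

**Lemma B.1.** *A dense matching law has the following properties.*

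(a) *If $a_{ik}>0$, then $c/r\le\mathbb P(\rho(k)=i)\le C/r$.*

(b) *If $a_{ik}>0$ and $\phi$ is 1-Lipschitz, then $|\mathbb E[\phi\mid\rho(k)=i]-\mathbb E\phi|\le C$.*

(c) *If all weights are at most $e$, and $L=\sum_k b_{\rho(k)k}$ with $|b_{ik}|\le1$, then $\mathbb Ee^{\gamma(L-\mathbb EL)}\le e^{Cr\gamma^2}$ for $|\gamma|\le1$.*

*Proof.* The case $r=1$ is immediate. Consider a submatrix with $q-1$ rows and $q\ge r/2$ columns. The largest number $z$ of zeros in a line satisfies $z\le q/5$. Since $z$ is an integer, this gives $2z\le(q-1)/2$.

Let $P_k$ be the total weight of the matchings that cover all rows and omit column $k$. Hall's theorem gives $P_k>0$. We claim that
$$P_k\le2\Lambda^2P_l\qquad(k\ne l). \tag{3}$$

Take a matching omitting $k$, and let $u$ be the row matched to $l$. Choose a row $v$ and move it to column $k$. If $v\ne u$, also move $u$ to the column that $v$ vacated. At most $2z$ choices of $v$ use a zero entry, so at least $(q-1)/2$ choices are valid. Each produces a matching that omits $l$ and has at least $\Lambda^{-2}$ times the original weight. Each resulting matching arises in at most $q-1$ ways, since the identity of $u$ determines the inverse operation. This proves (3).

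Now add a row $i$ to the submatrix. It is matched to column $k$ with probability proportional to $a_{ik}P_k$. Its support has at least $4q/5$ columns, and its positive probabilities are within a factor $K=2\Lambda^3$ of each other. Taking $q=r$ proves (a).

Two choices of added row have at least $3q/5$ columns in their common support. They can therefore be coupled to select the same column with probability at least $\beta=3/(5K)$. The same holds with rows and columns interchanged.

For (b), compare the conditions $\rho(k)=i$ and $\rho(k)=j$. They leave two square submatrices that differ in one row. Couple the partners of these two rows as above.

- If the partners agree, the remaining submatrices coincide, and we complete both matchings identically.
- If they disagree, the remaining submatrices are smaller by one and differ in one column. We repeat with rows and columns interchanged.

There are $\lfloor r/2\rfloor$ rounds available before the size falls below $r/2$. If all of them fail, we complete the matchings independently. The expected distance is at most
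$$1+\beta^{-1}+r(1-\beta)^{\lfloor r/2\rfloor}\le C.$$
Averaging over $j$ proves (b).

For (c), tilting the law by $e^{\gamma L}$ gives the dense weights $a_{ik}e^{\gamma b_{ik}+1}$. Since $L$ is 2-Lipschitz, (b) yields
$$\operatorname{Var}_\gamma L=\sum_k\mathbb E_\gamma\big[b_{\rho(k)k}\,(\mathbb E_\gamma[L\mid\rho(k)]-\mathbb E_\gamma L)\big]\le Cr.$$
This variance is the second derivative of $\log\mathbb Ee^{\gamma L}$. Integrating twice proves (c). □

## C Anonymous Transport

*Proof of Theorem 4.1.* Fix the cell of every sample. All derivatives below are understood almost everywhere.

**(1) The averaged speed is Lipschitz.** Define
$$\bar h_k(y)=\frac{\sum_\rho h_{\rho(k)}W(y,\rho)}{\sum_\rho W(y,\rho)}\in[-1,1].$$
Suppose that $y_k$ and $y_l$ share a cell. Exchanging their labels reverses the sign of $h_{\rho(k)}-h_{\rho(l)}$. It changes $W$ by a factor between $e^{-2R|y_k-y_l|}$ and $e^{2R|y_k-y_l|}$. Pairing the matchings by this exchange gives
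$$|\bar h_k-\bar h_l|\le2\tanh(R|y_k-y_l|)\le2R|y_k-y_l|. \tag{4}$$

On each cell, let $\bar h(x)$ interpolate the points $(y_k,\bar h_k)$ linearly, and extend it as a constant beyond the outermost ones. Set $\bar h=0$ on cells without regular samples. Then $v=\omega\bar h$ is $4R$-Lipschitz on each cell and vanishes at its endpoints.

**(2) The averaged motion is invisible.** Let $F(x)=\prod_i f_i(x_i)$. For a vector field $u$, write
$$Du=-F^{-1}\operatorname{div}(Fu)=\sum_i(u_is_i-\partial_iu_i).$$
Take $u_i(x)=v(x_i)$, where $v$ depends on $x$ through $y$. Fixing the cells and the full order defines a bounded convex polytope $Q$.

The field $u$ is Lipschitz on $Q$. Indeed, each $\bar h_k$ is a ratio of Lipschitz functions whose denominator is bounded below on $Q$. At an extreme value between $y_k$ and $y_{k+1}$ in the same cell, the interpolation weight has gradient $O(1/(y_{k+1}-y_k))$. This gradient is multiplied by $\bar h_{k+1}-\bar h_k$, so (4) bounds the product.

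On each facet of $Q$, either $x_i=x_j$ for two samples in one cell, or some $x_i$ is an endpoint of its cell. In the first case $u_i=u_j$, and in the second $u_i=0$. Thus $u$ is tangent to every facet, and the divergence theorem gives
$$\int_Q (Du)\,F=0. \tag{5}$$

**(3) The remainder.** We have $S_\omega-Du=Dw$, where $w_i=\omega(x_i)(h_i-\bar h(x_i))$. The regular sample $i=\rho(k)$ contributes
$$-\frac1W\,\partial_{y_k}\big[\omega(y_k)(h_i-\bar h_k)W\big]=b_{ik}+\omega(y_k)\,\partial_{y_k}\bar h_k, \tag{6}$$
where
$$b_{ik}=(h_i-\bar h_k)(\omega s_i-\omega')(y_k),\qquad |b_{ik}|\le6R.$$
The sum $\sum_\rho(h_{\rho(k)}-\bar h_k)W$ vanishes identically in $y$. Hence (6) has mean zero given $\mathcal G$. Its last term is $\mathcal G$-measurable, so the regular contributions add up to $L-\mathbb E[L\mid\mathcal G]$.

For an extreme sample $i$, the function $g_i(x)=\omega(x)(h_i-\bar h(x))$ is determined by the cells and $y$. This sample contributes $U_i=(g_is_i-g_i')(X_i)$, and $|g_i|\le2$, $|g_i'|\le6R$. Given the cells and $y$, the extreme values are independent, with densities proportional to $f_i$ on their cells. Each $U_i$ is centered, because $(g_is_i-g_i')f_i=-(g_if_i)'$ and $g_i$ vanishes at the endpoints.

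These bounds also show that $Du=S_\omega-Dw$ is integrable. Summing (5) over all polytopes with a given order gives $\mathbb E[Du\mid\Pi]=0$, which proves (2). □

## D Concentration under Search

*Proof of Theorem 4.2.* We run an exploration that reveals everything the reader learns, together with some additional edges.

**(1) The exploration.** A line is *live* until its partner has been revealed. A query is *fresh* if its row and column are live and belong to the same cell. The answer to any other query is already determined. To *close* a cell is to reveal its whole matching.

After a fresh query in a cell of original size $r$, proceed as follows.

- If $r<40$, close the cell.
- If $r\ge40$, reveal the partner of each live line that has received at least $r/40$ zero answers from fresh queries. Call each such step a *lookup*. Afterwards, close the cell if at least $r/4$ of its edges have been revealed.

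Given the history, the cells remain independent. Each has a matching law on its live lines, with the entries answered zero deleted.

A fresh query causes at most two lookups, one for its row and one for its column. Thus, until a cell with $r\ge40$ has been closed, its live size is at least $3r/4-2\ge r/2$. Each of its live lines has at most $r/40+1\le r/20$ zeros. Lemma B.1 therefore applies before every step in this cell. It also applies before the only fresh query in a smaller cell.

**(2) The increments.** Consider the martingale of conditional expectations of $L$ along the exploration. Charge $1/r$ for a fresh query, $1$ for a lookup, and $r$ for closing a cell. Each charge $\nu$ is known before its step. We claim that the corresponding increment $\xi$ satisfies
$$\mathbb E[e^{\gamma\xi}\mid\text{history}]\le e^{C\nu\gamma^2}\qquad(|\gamma|\le1). \tag{7}$$

For a lookup, Lemma B.1(b) gives $|\xi|\le C$, which implies (7). For a fresh query we also have $|\xi|\le C$, since conditioning on a zero averages over the other possible partners. The increment is centered and a hit has probability at most $C/r$. Hence $\mathbb E|\xi|\le C/r$ and $\mathbb E\xi^2\le C/r$ given the history, which implies (7). For closing a cell, use Lemma B.1(c) if $r\ge40$, and $|\xi|\le80$ otherwise.

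**(3) The total charge.** Let $A$ be the total charge for fresh queries, and let $\mathcal V$ be the total of all charges. A zero lies in two lines, so there are at most $80A$ lookups. Closing the small cells costs at most $1600A$. Closing a larger cell costs at most four times the number of fresh hits and lookups in it. Consequently,
$$\mathcal V\le C(A+M). \tag{8}$$

By Lemma B.1(a), a fresh query hits with conditional probability at least $c_0/r$, for a universal $c_0>0$. Its hit indicator $H$ therefore satisfies $\mathbb E[e^{-H}\mid\text{history}]\le e^{-c_0/(2r)}$. The product of the factors $e^{c_0/(2r)-H}$ is a supermartingale. There are at most $M$ hits, so
$$\mathbb Ee^{c_0A/2}\le e^M. \tag{9}$$

**(4) Conclusion.** Let $Y$ be the sum of all increments. By (7), $\mathbb Ee^{2\gamma Y-4C\gamma^2\mathcal V}\le1$ for $|\gamma|\le1/2$. The Cauchy–Schwarz inequality gives
$$\mathbb Ee^{\gamma Y}\le\big(\mathbb Ee^{4C\gamma^2\mathcal V}\big)^{1/2}.$$
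By (9) and Jensen's inequality, $\mathbb Ee^{xA}\le e^{2xM/c_0}$ for $0\le x\le c_0/2$. Together with (8), this gives $\mathbb Ee^{\gamma Y}\le e^{CM\gamma^2}$ for $|\gamma|\le c$. Finally, $\mathbb E[L\mid\mathcal T]-\mathbb EL=\mathbb E[Y\mid\mathcal T]$, and conditional Jensen completes the proof. □

## E Privacy Guarantee

*Proof of Theorem 4.3.* We may fix the reader's coins. An $m$-hit reader is also an $M$-hit reader. Work in units of $\sigma$, and set $R=1$ under Assumption 2.1 and $R=4\sqrt{\log(en/M)}$ under Assumption 2.2.

**(1) Extreme samples.** These occur only for Gaussian noise. For an extreme sample $i$, let $d_i>R$ be the supremum of $|x-\lambda_i|$ on its cell. Then $|U_i|\le8d_i$. Since $R\ge4$, we also have $|Z_i|\ge R/2$ and $d_i\le2|Z_i|$.

Given the cells and $y$, the centered variable $U_i$ has moment generating function at most $\cosh(8\gamma d_i)$. This bound depends only on the cell of sample $i$, and the cells of different samples are independent. For $|\gamma|\le1/16$, it follows that
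$$
\begin{aligned}
\log\mathbb Ee^{\gamma U}
&\le n\,\mathbb E\big[(\cosh(16\gamma Z_1)-1)\mathbf 1_{|Z_1|\ge R/2}\big]\\
&\le256n\gamma^2\,\mathbb E\big[e^{|Z_1|}\mathbf 1_{|Z_1|\ge R/2}\big]\\
&\le Cn\gamma^2e^{-R^2/16}\le CM\gamma^2 .
\end{aligned}\tag{10}
$$
The third inequality uses Cauchy–Schwarz and the Gaussian tail bound.

**(2) Exponential moments.** Given $\mathcal G$, each entry of $\Pi$ is either determined or is an entry of the matching $\rho$. The reader thus induces an $M$-hit reader of $\rho$. Apply Theorem 4.2 to $L/(6R)$ conditionally on $\mathcal G$, and then use Jensen's inequality to condition on $\mathcal T$ alone. Combining the result with (1), (2), (10) and Hölder's inequality gives
$$\mathbb E\exp(\gamma\,\mathbb E[S\mid\mathcal T])\le\exp(CMR^2\gamma^2)\qquad(|\gamma|\le c/R). \tag{11}$$

If $M=n$, then (11) holds for every $\gamma$. Indeed, $S$ is a sum of $n$ independent centered variables, each bounded by 1 or Gaussian with variance at most 1. If $M<n$, then $M\ge\ell$. In either case we may take $\gamma=c\sqrt{\ell/M}/R$, and the right side of (11) is at most $e^{C\ell}$. This holds uniformly in $\lambda$ and $h$.

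**(3) Integration.** Join two neighboring inputs by the segment $\lambda+th$, $0\le t\le\Delta/\sigma$. Let $p(t)$ be the probability of a fixed event $E$ of the transcript. The function $p$ is absolutely continuous, with $p'=\mathbb E[S\mathbf 1_E]$ almost everywhere. Jensen's inequality on $E$ gives $p\,e^{\gamma p'/p}\le e^{C\ell}$ when $p>0$. Since $p\log(1/p)\le2\ell p+\delta^2$, we obtain
$$p'\le\frac{C\ell}{\gamma}(p+\delta^2)\le CR\sqrt{M\ell}\,(p+\delta^2).$$
For the stated values of $\sigma$, integration yields
$$p(\Delta/\sigma)\le e^\varepsilon p(0)+e^\varepsilon\delta^2\le e^\varepsilon p(0)+\delta,$$
where the last step uses $\varepsilon\le\ell$. □

## F Lower Bounds

**Lemma F.1.** *Let $\ell$ exceed a universal constant, and let $\delta^{1/4}\le\varepsilon\le1$. Suppose that a randomized map from $t\in[-G,G]^k$ to $x\in\{\pm1\}^k$ satisfies $\mathbb P(x_j\ne\operatorname{sgn}t_j)\le1/8$ whenever $|t_j|=G$.*

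(a) *If $k=\lfloor\ell/2\rfloor$ and $\mathbf 1\{x=\zeta\}$ is $(\varepsilon,\delta)$-private for each $\zeta\in\{\pm1\}^k$, then $G\ge c\Delta\ell/\varepsilon$.*

(b) *If $64\ell\le k\le1/\delta$ and $\langle x,\zeta\rangle$ is $(\varepsilon,\delta)$-private for each $\zeta\in\{\pm1\}^k$, then $G\ge c\Delta\sqrt{k\ell}/\varepsilon$.*

*Proof.* Let $g=\lfloor\ell/(40\varepsilon)\rfloor$, so that $\ell/(80\varepsilon)\le g\le e^{11\ell/40}$. Consider two inputs within distance $g\Delta$, and an event $E$ of a private statistic. Group privacy gives
$$\mathbb P(E)\le e^{g\varepsilon}\big(\mathbb P'(E)+g\delta\big)\le e^{\ell/40}\,\mathbb P'(E)+e^{-0.7\ell}. \tag{12}$$

(a) Suppose that $G\le g\Delta$. On input $G\zeta$, Markov's inequality places $x$ within Hamming distance $k/4$ of $\zeta$ with probability at least $1/2$. Apply (12) to each point of this ball, comparing with input $0$. Sum over the ball and average over a uniform $\zeta$. Hoeffding's inequality yields
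$$\tfrac12\le e^{\ell/40}e^{-k/8}+2^ke^{-0.7\ell}.$$
This is false for large $\ell$. Hence $G>g\Delta$.

(b) Let $N=\lceil2G/(g\Delta)\rceil$. Draw $\zeta$ uniformly, and independently draw $J$ uniformly from $\{0,\dots,N-1\}^k$. Set
$$t'_j=-G+\frac{2G}{N}J_j,\qquad t_j=t'_j+\frac GN(1+\zeta_j).$$
These inputs are within distance $g\Delta$.

On input $t$, let $\mu_j(a)=\mathbb E[x_j\mid t_j=-G+2Ga/N]$. The coordinates of $t$ are independent, so
$$\mathbb E[x_j\zeta_j]=\frac1{2N}\sum_{a=0}^{N-1}\big(\mu_j(a+1)-\mu_j(a)\big)\ge\frac3{4N}.$$

On input $t'$, the output is independent of $\zeta$, and $\langle x,\zeta\rangle>\sqrt{2k\ell}$ has probability at most $e^{-\ell}$. Apply (12) for each $(J,\zeta)$ and average. On input $t$, this event then has probability at most $2e^{-0.7\ell}\le k^{-1/2}$. Therefore
$$\frac{3k}{4N}\le\sqrt{2k\ell}+\sqrt k\le2\sqrt{k\ell}.$$
Since $k\ge64\ell$, we conclude that $2G/(g\Delta)\ge N-1\ge\frac14\sqrt{k/\ell}$. □

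*Proof of Theorem 4.4.* The hypotheses give $\log n\le\ell\le n$. Form $k$ blocks, the $j$-th consisting of two groups $A_j^+$ and $A_j^-$ of $u$ samples each. Give score $-jD+t_j$ to $A_j^+$, score $-jD$ to $A_j^-$, and score $-(k+1)D$ to all remaining samples. For fixed $G$ and sufficiently large $D$, accuracy ensures that the blocks appear in order, ahead of the remaining samples, except with probability $1/72$. This holds uniformly over $t\in[-G,G]^k$.

Set $x_j=1$ if position $2u(j-1)+1$ holds a member of $A_j^+$, and $x_j=-1$ otherwise. A one-hit reader tests $x=\zeta$ by reading, in these $k$ columns, every entry that would contradict $\zeta$. A $k$-hit reader learns all of $x$. Moreover, $(k+\langle x,\zeta\rangle)/2$ is a single sum of entries from these columns.

For an arbitrary $\alpha$-accurate mechanism, take $u=1$ and $G=9\alpha$. The error probability in Lemma F.1 is at most $1/9+1/72=1/8$. Part (iii) now follows from Lemma F.1(b).

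For (i), use Lemma F.1(a) with $k=\lfloor\ell/2\rfloor$ when $m<130\ell$. Otherwise use Lemma F.1(b) with $k=\lfloor m/2\rfloor$. In both cases $2k\le M$ and
$$G\ge c\Delta\sqrt{M\ell}/\varepsilon. \tag{13}$$

For (ii), use the same $k$ and take $u=\lfloor n/(2k)\rfloor$. The maximum of $u$ independent standard Gaussians has variance at most $C/\log(eu)$ [3]. The winner of a block is decided by comparing two such maxima. Chebyshev's inequality therefore verifies the hypothesis of Lemma F.1 with $G=C\sigma/\sqrt{\log(eu)}$. Since $\log(eu)\ge\frac12\log(en/M)$, inequality (13) proves (ii). □

## G Re-sorting and Stability

*Proof of Corollary 5.1.* Fix two neighboring datasets and the analyst's coins. There are finitely many histories at which the analyst could request a sorting. For each of them, create a block of samples carrying the requested scores and independent noise. Concatenate the blocks, subtracting $jD$ from every score in block $j$.

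The concatenated scores have sensitivity $\Delta$. Theorem 4.3(i) applies with the stated $\sigma$, regardless of the number of blocks. Simulate the analyst by an $m$-hit reader of this single order, offsetting positions by the sizes of the preceding blocks. The simulation is exact when the blocks appear in order, an event whose probability tends to one on both datasets as $D\to\infty$. The privacy inequality passes to the limit. □

*Proof of Corollary 5.2.* Let $\phi$ be a function of the order that is 1-Lipschitz in the number of samples changing position. Use Theorem 4.1 with $R=1$, so that $U=0$. For either tent $\omega$,
$$\mathbb E[\phi S_\omega]=\mathbb E\sum_k b_{\rho(k)k}\big(\mathbb E[\phi\mid\mathcal G,\rho(k)]-\mathbb E[\phi\mid\mathcal G]\big).$$
Apply Lemma B.1(b) in the cell of $y_k$, after averaging $\phi$ over the other cells. It bounds each summand by a constant, so $|\mathbb E[\phi S]|\le Cn$. Integrating between the two inputs gives
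$$|\mathbb E_\lambda\phi-\mathbb E_{\lambda'}\phi|\le Cn\|\lambda-\lambda'\|_\infty/\sigma .$$
Kantorovich–Rubinstein duality on the finite set of permutations provides the required coupling. □
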